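# A Short Proof of the Controllability Criterion for Networked Sampled-data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criterion of Yang, Wang and Wang for steering a networked sampled-data system to the origin is given a short, self-contained proof. The nodes are identical and linear, the topology matrix is arbitrary, and all channels are sampled with one period and held. One coefficient comparison and one cancellation step yield the spectrum and all eigenspaces of the network. The classical invariant-subspace argument then yields controllability. When a subsystem has several independent eigenvectors for one eigenvalue, the generalized Jordan chains in the criterion cannot be chosen freely. For chains with independent top vectors, the choices that give the correct eigenspace are characterized, and such a choice is shown always to exist.

**Index Terms:** Network controllability, sampled-data systems, generalized Jordan chains, null controllability.

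## I. Introduction

Controllability of a linear time-invariant (LTI) system can be decided from the left eigenvectors of its state matrix, by the Popov-Belevitch-Hautus (PBH) test [1]. In discrete time, steering to the origin requires the test only at nonzero eigenvalues; see [2] for the distinction from reachability. Periodic sampling changes the state matrix and may destroy controllability [3].

For a network of multi-dimensional nodes, the task is to obtain those eigenvectors from matrices of the size of the topology or of one node. Networks of identical nodes were studied in [4], and an eigenvector test for diagonalizable topologies was stated in [5]. Generalized Jordan chains were used in [6] to treat arbitrary topologies. Related eigenvector calculations were carried out for Kronecker product networks [7], heterogeneous networks [8] and multilayer networks [9].

A necessary and sufficient condition for sampled-data networks was given by Yang, Wang and Wang [10, Thm. 1]. Its proof rests on four lemmas. The first two describe the spectrum and the eigenspaces, and are adapted without proof from [6]. The third is a quoted description of the uncontrollable subspace by Jordan chains. The fourth, derived from the third, is the discrete-time PBH test.

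This paper proves that theorem, including its eigenspace formula, without using any of these lemmas. There are three contributions.

1. The spectrum and the eigenspaces are obtained in one argument, with no separate cases for chain lengths or repeated eigenvalues (Lemma 1).
2. The Jordan structure of the uncontrollable subspace is removed from the proof (Lemma 2). Besides the Jordan basis that appears in the statement, the only result needed beyond basic linear algebra is the Cayley-Hamilton theorem.
3. The choice of chains, which [10] leaves unspecified, is settled. Among families with independent top vectors, the proof covers exactly those for which the eigenspace formula is true (Proposition 1).

The criterion is due to [10], and the form of the eigenvectors to [6]. The proof of Lemma 2 is the standard one for Hautus-type tests. Choosing the longest chains first and shifting them comes from the theory of canonical systems of Jordan chains [11, Ch. 1]. What is offered here is a short route through these ideas, which needs only a spanning property of the chains.

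Section II fixes the model. Section III contains the proof and compares it with earlier arguments. Section IV treats diagonalizable topologies, and Section V concludes.

## II. Preliminaries and Model Formulation

### A. Notations and Definitions

Eigenvectors are complex row vectors. For a square matrix $S$, its spectrum is $\sigma(S)$, and $M(\theta|S)=\{\eta:\eta S=\theta\eta\}$ for every $\theta\in\mathbb C$. The $j$th coordinate row vector is $e_j$.

**Definition 1** ([6]). Let $E,K\in\mathbb C^{n\times n}$ and $\theta\in\mathbb C$. A *generalized left Jordan chain*, or simply *chain*, of $E$ about $K$ at $\theta$ is a sequence $\xi=(\xi^1,\dots,\xi^\beta)$ with $\xi^1\ne0$ and

$$
\xi^l(\theta I-E)=\xi^{l-1}K,\qquad l=1,\dots,\beta,\qquad \xi^0=0. \tag{1}
$$

Its *top vector* is $\xi^1$ and its *length* is $\beta$.

A chain need not be maximal, and vectors after the first may vanish. Chains exist exactly when $\theta\in\sigma(E)$.

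**Definition 2.** Fix $E,K,\theta$ and an integer $\alpha\ge1$. A family of chains of length at most $\alpha$ is *$\alpha$-complete* if the top vector of every chain of length $k\le\alpha$ is a linear combination of top vectors of members of length at least $k$.

The family of all chains of length at most $\alpha$ is trivially $\alpha$-complete. If $\dim M(\theta|E)=1$, all top vectors are proportional, so any one longest chain of length at most $\alpha$ suffices.

### B. General Model of Networked Sampled-data Systems

The network has $N$ nodes with states $x_a\in\mathbb R^n$. Inputs and transmitted signals are sampled with period $h>0$ and held, so that for $kh\le t<(k+1)h$,

$$
\dot x_a(t)=Ax_a(t)+\sum_{b=1}^N w_{ab}HCx_b(kh)+\delta_aBu_a(kh).
$$

All matrices are real, and $\delta_a\in\{0,1\}$ marks the controlled nodes. Put $W=[w_{ab}]$, $\Delta=\operatorname{diag}\{\delta_1,\dots,\delta_N\}$ and

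$$
\mathcal H=\int_0^he^{A\tau}d\tau\,HC,\qquad \mathcal B=\int_0^he^{A\tau}d\tau\,B.
$$

Integration over one period gives, for the stacked state and input,

$$
X((k+1)h)=\Phi_sX(kh)+\Psi_sU(kh), \tag{2}
$$

where

$$
\Phi_s=I_N\otimes e^{Ah}+W\otimes\mathcal H,\qquad \Psi_s=\Delta\otimes\mathcal B.
$$

As in [10], system (2) is called *controllable* if every real initial state can be brought to zero in finitely many steps by real inputs.

## III. Main Results

Fix a left Jordan basis $\{v_i^k:1\le i\le r,\ 1\le k\le\alpha_i\}$ of $W$, so that

$$
v_i^kW=\lambda_iv_i^k+v_i^{k-1},\qquad v_i^0=0.
$$

The index $i$ runs over Jordan blocks, and the $\lambda_i$ may repeat. Put $E_i=e^{Ah}+\lambda_i\mathcal H$.

For each $i$ and $\theta$, let $\mathcal F_i(\theta)$ be a family of chains of $E_i$ about $\mathcal H$ at $\theta$, each of length at most $\alpha_i$. The *lifts* of such a chain $\xi$, of length $\beta$, are

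$$
\eta_i^k(\xi)=v_i^k\otimes\xi^1+v_i^{k-1}\otimes\xi^2+\dots+v_i^1\otimes\xi^k,\qquad k=1,\dots,\beta.
$$

Let $V_i(\theta)$ be the span of the lifts of all members of $\mathcal F_i(\theta)$.

**Lemma 1.** If every $\mathcal F_i(\theta)$ is $\alpha_i$-complete, then for every $\theta\in\mathbb C$,

$$
M(\theta|\Phi_s)=V_1(\theta)\oplus\dots\oplus V_r(\theta). \tag{3}
$$

In particular, $\sigma(\Phi_s)=\bigcup_i\sigma(E_i)$.

*Proof:* Every row vector has a unique expansion $\eta=\sum_{i,k}v_i^k\otimes\zeta_i^k$. Its *$i$th list* is the sequence $\zeta_i^{\alpha_i},\dots,\zeta_i^1$ with the initial zeros deleted. Since

$$
(v_i^k\otimes\zeta)\Phi_s=v_i^k\otimes\zeta E_i+v_i^{k-1}\otimes\zeta\mathcal H,
$$

comparing coefficients shows that $\eta\Phi_s=\theta\eta$ is equivalent to

$$
\zeta_i^k(\theta I-E_i)=\zeta_i^{k+1}\mathcal H\quad\text{for all }i,k,\qquad \zeta_i^{\alpha_i+1}=0.
$$

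This is (1) with the index reversed. Hence

$$
\eta\in M(\theta|\Phi_s)\iff\text{for each } i,\text{ the }i\text{th list is empty or a chain of }E_i\text{ at }\theta. \tag{4}
$$

The lift $\eta_i^k(\xi)$ has $i$th list $(\xi^1,\dots,\xi^k)$, and its other lists are empty. So the lifts lie in $M(\theta|\Phi_s)$, and the sum in (3) is direct.

Conversely, let $\eta\in M(\theta|\Phi_s)$ have an $i$th list of length $k\ge1$. By (4) and completeness, its top vector is $\sum_\xi c_\xi\xi^1$, summed over members of $\mathcal F_i(\theta)$ of length at least $k$. Subtracting $\sum_\xi c_\xi\eta_i^k(\xi)$ keeps $\eta$ in $M(\theta|\Phi_s)$, shortens its $i$th list, and leaves the other lists unchanged. The lists have total length at most $N$, so at most $N$ such subtractions reduce $\eta$ to zero. This proves (3).

Finally, $V_i(\theta)\ne\{0\}$ exactly when a chain exists, that is, when $\theta\in\sigma(E_i)$. ∎

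**Lemma 2** (classical). System (2) is controllable if and only if $\eta\Psi_s\ne0$ for every left eigenvector $\eta$ of $\Phi_s$ with nonzero eigenvalue.

*Proof:* Suppose that $\eta\ne0$, $\eta\Phi_s=\theta\eta$, $\theta\ne0$ and $\eta\Psi_s=0$. Then $\eta X(kh)=\theta^k\eta X(0)$ for all inputs. A coordinate vector $X(0)$ with $\eta X(0)\ne0$ therefore never reaches zero.

Suppose instead that no such $\eta$ exists. Put $d=Nn$ and

$$
\mathcal C=[\Psi_s,\Phi_s\Psi_s,\dots,\Phi_s^{d-1}\Psi_s],\qquad \mathcal U=\{\eta:\eta\mathcal C=0\}.
$$

By the Cayley-Hamilton theorem, $\eta\mapsto\eta\Phi_s$ maps $\mathcal U$ into itself. Every $\eta\in\mathcal U$ has $\eta\Psi_s=0$, so this restricted map has no nonzero eigenvalue and is nilpotent. Thus $\eta\mathcal C=0$ implies $\eta\Phi_s^d=0$. Both matrices are real, so $\Phi_s^d=\mathcal CL$ for a real matrix $L$. Taking the stack of $U((d-1)h),\dots,U(0)$ to be $-LX(0)$ gives

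$$
X(dh)=\Phi_s^dX(0)-\mathcal CLX(0)=0.\qquad ∎
$$

**Theorem 1** ([10, Thm. 1]). Let every $\mathcal F_i(\theta)$ be $\alpha_i$-complete. System (2) is controllable if and only if

$$
\eta(\Delta\otimes\mathcal B)\ne0
$$

for every nonzero $\theta\in\bigcup_i\sigma(E_i)$ and every nonzero $\eta\in M(\theta|\Phi_s)=\bigoplus_iV_i(\theta)$.

*Proof:* Substitute Lemma 1 into Lemma 2. ∎

This finishes the proof of the criterion. It remains to match its chains with those of [10], where a chain of maximal length $\gamma$ is used up to length $\min\{\alpha_i,\gamma\}$. When $\dim M(\theta|E_i)=1$, any such truncated chain is $\alpha_i$-complete by itself, so Theorem 1 is the original statement. For larger eigenspaces, [10] uses several chains without saying which. The next proposition shows that completeness is the required rule and puts no restriction on the system.

**Proposition 1.**

1. For every $i$ and $\theta$, there is an $\alpha_i$-complete family with independent top vectors. Each member has length $\min\{\alpha_i,\gamma\}$, where $\gamma\le\infty$ is the supremum of the lengths of chains with that top vector.
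2. Fix $\theta$, and suppose that the top vectors within each $\mathcal F_i(\theta)$ are independent. Then the lifts are independent. Moreover, (3) holds if and only if every $\mathcal F_i(\theta)$ is $\alpha_i$-complete.

*Proof:* 1) For $k=\alpha_i,\dots,1$ in turn, keep adding chains of length $k$ whose top vector lies outside the span of those already chosen. At most $n$ chains are added, and stage $k$ establishes the condition of Definition 2 for $k$. If a chosen top vector had a longer chain of length at most $\alpha_i$, it would have entered the span at an earlier stage.

2) In a nontrivial combination of lifts from $\mathcal F_i(\theta)$, let $k$ be the largest superscript used. The coefficient of $v_i^k$ is a nontrivial combination of top vectors of members of length at least $k$, so it is nonzero. The $i$th list thus has length $k$ and begins with that combination. This proves independence.

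Now assume (3), and take any chain $\xi$ of $E_i$ at $\theta$ of length $k\le\alpha_i$. By (4), which does not use completeness, $\eta_i^k(\xi)$ lies in $M(\theta|\Phi_s)$. Its other lists are empty, so it lies in $V_i(\theta)$. The preceding paragraph then expresses $\xi^1$ as Definition 2 requires. The converse is Lemma 1. ∎

A careless choice of chains can give the wrong answer about controllability.

**Example 1.** Let $N=n=2$, $h=1$, $A=0$, $B=I_2$ and $HC=\Delta=\operatorname{diag}\{1,0\}$, and let $w_{21}=1$ be the only edge. Then $v_1^1=e_1$, $v_1^2=e_2$, $E_1=\mathcal B=I_2$ and $\mathcal H=\operatorname{diag}\{1,0\}$. At $\theta=1$, a top vector extends to a chain of length two exactly when it is a multiple of $[0,1]$.

The vectors $[1,1]$ and $[1,-1]$ form a basis of $M(1|E_1)$, and each is a maximal chain of length one. Their lifts span $\{e_1\otimes\zeta\}$, on which $\Psi_s$ acts as the identity. This choice would report controllability.

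A complete family consists of the chains $([0,1],[0,0])$ and $([1,0])$. It supplies the further eigenvector $e_2\otimes[0,1]$, which $\Psi_s$ annihilates. The system is therefore uncontrollable.

**Remark 1** (comparison of the eigenspace arguments). In the related calculation of [7], the state matrix is transformed blockwise, candidate eigenvectors are verified by induction with four cases distinguished, and an external count shows that none is missing. In [8], the spectrum and eigenvectors are found separately, and nontrivial Jordan blocks are handled under the extra assumption that the coupling annihilates the subsystem eigenvectors.

Here the single equivalence (4) both verifies the candidates and describes every eigenvector. Cancellation replaces the count, and the spectrum follows from the eigenspaces. The full text of [6] was not available to the author, so no line-by-line comparison with it is claimed. Its content is reported from [10].

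**Remark 2** (the lemma that is no longer needed). Lemma 3 of [10] describes the uncontrollable subspace as a span of initial segments of Jordan chains. With several Jordan blocks for one eigenvalue, this can fail in every Jordan basis, a phenomenon studied in [12].

For instance, let $S$ have the sole eigenvalue $1$, with left Jordan chains $(v^1,v^2,v^3)$ and $(w)$. Choose an input matrix with left null space $\operatorname{span}\{v^1,v^2+w\}$. This plane is invariant, so it is the uncontrollable subspace. A plane spanned by initial segments of a Jordan basis is either the row space or the left null space of $S-I$, and $v^2+w$ lies in neither. The conclusion drawn in [10] is unaffected, since Lemma 2 above needs only invariance.

## IV. Systems with Diagonalizable Topologies

When $W$ is diagonalizable, $r=N$ and every $\alpha_i=1$. Write $v_i=v_i^1$. The following statement contains Theorem 2 and Corollary 1 of [10], with controllability of $(W,\Delta)$ understood in the full PBH sense used in the proofs there.

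**Theorem 2.** Let $W$ be diagonalizable. System (2) is controllable if the following conditions hold.

1. $v\Delta\ne0$ for every left eigenvector $v$ of $W$.
2. $\xi\mathcal B\ne0$ for every left eigenvector $\xi$ of any $E_i$ with nonzero eigenvalue.
3. If $\theta\ne0$ is an eigenvalue of at least two of the $E_i$, then $\left(\sum_iv_i\otimes\xi_i\right)\Psi_s\ne0$ whenever the vectors $\xi_i\in M(\theta|E_i)$ are not all zero.

If no $E_i$ is nilpotent, in particular if all are nonsingular, these conditions are also necessary.

*Proof:* By (4), $M(\theta|\Phi_s)$ consists of the sums $\sum_iv_i\otimes\xi_i$ with $\xi_i\in M(\theta|E_i)$. If $\theta\ne0$ belongs to only one $\sigma(E_i)$, an eigenvector has the form $v_i\otimes\xi_i$. Its image $(v_i\Delta)\otimes(\xi_i\mathcal B)$ is nonzero by 1) and 2). The remaining nonzero eigenvalues are covered by 3), so Lemma 2 gives controllability.

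Conversely, controllability implies 3) by Lemma 2. Let $v$ be any left eigenvector of $W$ for $\lambda_i$, and let $\xi$ be any left eigenvector of $E_i$ with eigenvalue $\theta\ne0$. Such a $\xi$ exists because $E_i$ is not nilpotent. Then $v\otimes\xi\in M(\theta|\Phi_s)$, so $(v\Delta)\otimes(\xi\mathcal B)\ne0$. This gives 1) and 2). ∎

## V. Conclusion

The controllability criterion for single-rate sampled-data networks of identical LTI nodes has been reduced to two short arguments. The coefficients of an eigenvector form chains that can be cancelled one top vector at a time. The state matrix is nilpotent on the uncontrollable subspace when no nonzero mode escapes the input. The first argument also identifies which families of chains with independent top vectors give the correct eigenspaces. Multi-rate sampling and heterogeneous nodes have not been considered.

## References

[1] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, pp. 443–448, 1969.

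[2] J. P. Hespanha, *Linear Systems Theory*, 2nd ed. Princeton University Press, 2018.

[3] T. Chen and B. A. Francis, *Optimal Sampled-Data Control Systems*. Springer, 1995.

[4] L. Wang, G. Chen, X. Wang, and W. K. S. Tang, "Controllability of networked MIMO systems," *Automatica*, vol. 69, pp. 405–409, 2016.

[5] M. Xue and S. Roy, "Modal barriers to controllability in networks with linearly coupled homogeneous subsystems," *IEEE Trans. Autom. Control*, vol. 66, pp. 6187–6193, 2021.

[6] Y. Hao, Z. Duan, G. Chen, and F. Wu, "New controllability conditions for networked, identical LTI systems," *IEEE Trans. Autom. Control*, vol. 64, pp. 4223–4228, 2019.

[7] Y. Hao, Q. Wang, Z. Duan, and G. Chen, "Controllability of Kronecker product networks," arXiv:1906.11551, 2019.

[8] A. Ajayakumar and R. K. George, "Controllability of LTI networked systems with heterogeneous dynamics," arXiv:2012.10665, 2020.

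[9] Z. Yang, X. Wang, and L. Wang, "Controllability of multilayer networked sampled-data systems," arXiv:2203.02111, 2022.

[10] Z. Yang, X. Wang, and L. Wang, "Controllability of networked sampled-data systems," arXiv:2202.09060, 2022.

[11] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*. Academic Press, 1982.

[12] R. Bru, L. Rodman, and H. Schneider, "Extensions of Jordan bases for invariant subspaces of a matrix," *Linear Algebra Appl.*, vol. 150, pp. 209–225, 1991.
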